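# Hidden by Each, Exposed by Both: Under Robust Aggregation, Any Noise–Leakage Curve Is Possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) systems often pair local differential privacy (DP) noise with Byzantine-robust aggregation. Yue et al. recently observed that a maliciously curious client sometimes reconstructs its peers' data better when they add more noise. We ask how the error of the *best possible* such attacker can depend on the noise level. Under plain averaging of noisy gradients, it never decreases. Under robust aggregation, it can follow any pattern. Given finitely many positive noise levels and a prescribed error at each, we construct a learning task on which the optimal attacker has those errors, to any accuracy. The same task leaks nothing about the target with no defense, with noise alone, or with robust aggregation alone. The result holds for Median, Trimmed Mean and Krum, and for every anonymous rule that is robust to two arbitrary inputs and rounds its output. For a passive listener and unclipped gradients, we also show that affine rules are the only deterministic translation-equivariant rules under which extra noise is always safe.

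## 1 Introduction

In FL, clients train a shared model by sending gradients to a server [1]. Two defenses are standard. Clients clip their gradients and add Gaussian noise [2], and the server replaces the average by a robust rule [3], [4]. The noise level is usually chosen on the premise that raising it can only improve privacy.

Yue, Jin, Wong and Dai [5] questioned this premise. Their *maliciously curious client* uploads arbitrary updates and inverts the broadcast models. In their experiments, stronger noise sometimes improves reconstruction, and so does combining the two defenses. Their Conjectures C-2 and C-3 attribute such effects to slower training and to fewer effective participants.

That evidence leaves open whether the extra noise releases information or only suits one inversion algorithm. The data processing inequality does not decide the matter, because the attacker sees the noisy gradients only after aggregation. We therefore ask: *for a given aggregation rule, which curves of optimal reconstruction error against noise level can occur?* Our contributions are as follows.

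- For averaging with one local step, we show that the optimal error is nondecreasing in the noise, for every model and any number of rounds (Theorem 1).
- For robust aggregation, we show that the optimal error can be prescribed freely at any finite set of positive noise levels (Theorem 2). Two defenses that each hide a secret perfectly can together disclose it almost exactly.
- We show that no non-affine deterministic translation-equivariant rule avoids the effect (Theorem 3). We also give an instance with fixed data and an explicit reconstruction rate (Proposition 2).

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 gives the threat model and the theorems. Section 5 applies them to standard defenses, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Related Work

### 2.1 Privacy Leakage to Clients

Gradient inversion [6] has been adapted to attackers who see only aggregates [5], [7]. The theorem in [5] is an upper bound on the error of a Lipschitz reconstruction map, so it cannot rank two noise levels. Yu et al. [8] bound the unavoidable leakage of protocols that compute medians and trimmed means exactly. We study leakage as a function of the noise added before aggregation.

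### 2.2 Local Noise and Byzantine Robustness

The accuracy cost of combining the two defenses is analyzed in [9], [10]. Boudou et al. [11] find a non-monotone effect of privacy on generalization, and Li et al. [12] show that DP noise can conceal backdoored updates from filters. These works concern accuracy and integrity, whereas we study what the attacker learns. Chen et al. [13] prove that large noise moves the expected median toward the mean. Proposition 2 extends their idea to general robust rules and uses it for reconstruction.

### 2.3 Noise Benefits in Nonlinear Systems

It is classical that noise can help a signal pass a threshold, an effect called stochastic resonance [14], [15]. Systems can also be designed to resonate at several noise levels [16]. The closest result in privacy is due to Alvim et al. [17], who show on finite channels that post-processing can break the monotonicity of utility in the DP parameter.

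The existence of non-monotone examples is therefore known. To our knowledge, it has not been shown that a fixed standard rule admits every curve, even against a passive observer. Our result holds against adaptive attackers.

The main proof uses the duality argument familiar from approximate controllability of the heat equation [18]. It also turns a signed measure into two priors, as in [19]. Theorem 3 is related to the question of when a function of a Markov process is Markov [20].

## 3 Preliminaries

We write $[r]=\{1,\dots,r\}$. Norms are Euclidean, and $N,N'$ denote independent standard Gaussian vectors. "A.e." refers to Lebesgue measure.

### 3.1 Federated Learning with Local DP

There are $M=n+1\ge5$ clients. Clients $1,\dots,n$ are benign and client $M$ is the attacker. As in the analysis of [5], each round has one local step (FedSGD).

In round $k$, benign client $m$ clips its per-example gradients at $w^{(k)}\in\mathbb R^d$ to norm $C$ and averages them over its batch. Call the result $g_m$. With $G=(g_1,\dots,g_n)\in\mathbb R^{nd}$, the benign uploads are
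$$Y=(y_1,\dots,y_n)=G+\sigma N,$$
with fresh noise in each round. Here $\sigma$ is the standard deviation of the noise, written $\sigma C/B$ in [5]. The attacker uploads $z$, and the server broadcasts
$$w^{(k+1)}=w^{(k)}-\eta\,\Phi(z,Y).$$
The rule $\Phi$ is measurable and may use fresh randomness. FedAvg is the rule $(z+\sum_m y_m)/M$.

### 3.2 Robust Aggregation

A rule is *anonymous* if permuting its inputs preserves the law of its output. It is *translation-equivariant* if adding one vector to all inputs adds that vector to the output.

**Definition 1.** Write $y_M=z$. A rule is *$\kappa$-robust* if, for all inputs, all $\mathcal S\subset[M]$ of size $M-2$ and all $c\in\mathbb R^d$, its output satisfies
$$\|\Phi-c\|^2\le\frac{\kappa^2}{M-2}\sum_{m\in\mathcal S}\|y_m-c\|^2. \tag{1}$$

The usual $(f,\kappa_0)$-robustness [21] requires that, for every set of $M-f$ inputs, the squared distance from $\Phi$ to their mean be at most $\kappa_0$ times their empirical variance. For $f\ge2$ it implies (1) with $\kappa^2=1+\kappa_0$. Indeed, the triangle and Cauchy–Schwarz inequalities give the analogue of (1) for sets of size $M-f$, and we average over such subsets of $\mathcal S$. The geometric median is one example of such a rule [21].

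## 4 Impact of Noise on Maliciously Curious Clients

### 4.1 Threat Model

A *task* specifies a loss, an initial model, a learning rate and a number of rounds $K$. It also specifies the joint law of the benign batches in all rounds and of a private target $s\in\mathbb R^L$. The target may be the training inputs or an attribute of the data.

**Attacker's Goal.** The attacker outputs an estimate $\hat s$. We use the error measure of [5], minimized over all attacks:
$$\mathrm{RMSE}^*(\Phi,\sigma)=\inf\sqrt{\tfrac1L\,\mathbb E\|\hat s-s\|^2}.$$
For $s$ uniform on $\{\pm1\}^L$, the estimate $\hat s=0$ has error $1$.

**Attacker's Capability.** Each upload may be any randomized function of the earlier broadcasts. Computation is unlimited.

**Attacker's Knowledge.** The attacker knows the task, $\Phi$ and $\sigma$, and reads each aggregate from consecutive broadcasts. Its own data are independent of the target and of the benign data.

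**Defender's Capability.** The server chooses $\Phi$, and the benign clients choose $\sigma$.

### 4.2 Quantifying the Impact of Noise

We begin with averaging.

**Theorem 1.** *Suppose that $\Phi(z,Y)$ depends on its inputs only through $z+\sum_m y_m$. For every task and all $0\le\sigma\le\sigma'$,*
$$\mathrm{RMSE}^*(\Phi,\sigma)\le\mathrm{RMSE}^*(\Phi,\sigma').$$

*Proof.* Take any attack for level $\sigma'$. Run it at level $\sigma$, adding fresh $\mathcal N(0,n(\sigma'^2-\sigma^2)I)$ noise to each upload that it requests. The total noise in the sum is then $\mathcal N(0,n\sigma'^2I)$. By induction on the rounds, the target, the data and the simulated attack's view have the same joint law as at level $\sigma'$. ∎

A robust rule can filter out the noise that this attacker injects. To describe what happens then, we use two assumptions. The first says that the rule sometimes ignores client 1. The second says that it uses more than the sum.

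**Assumption 1.** There are nonempty open sets $U_1\subset\mathbb R^d$ and $U'\subset\mathbb R^{(n-1)d}$ such that
$$U=U_1\times U'\subset\{G:\|g_m\|<C\text{ for all }m\}.$$
For every $z\in\mathbb R^d$ and $y'\in U'$, the law of $\Phi(z,y_1,y')$ is the same for all $y_1\in U_1$.

**Assumption 2.** There are an upload $z^*$ and a Borel set $E$ such that
$$F(Y)=\mathbb P[\Phi(z^*,Y)\in E]$$
is symmetric in $y_1,\dots,y_n$ and is not a.e. equal to a function of $\sum_m y_m$.

**Theorem 2.** *Let $\Phi$ satisfy Assumptions 1–2. Take any distinct $\sigma_1,\dots,\sigma_r>0$, any $e_1,\dots,e_r\in[0,1]$ and any $\epsilon>0$. There is a task with loss $\ell(w;x)=\langle w,x\rangle$ and with $s$ uniform on $\{\pm1\}^L$ such that:*

1. *$|\mathrm{RMSE}^*(\Phi,\sigma_j)-e_j|\le\epsilon$ for every $j\in[r]$.*
2. *Under $\Phi$ without noise, every attacker's view is independent of $s$.*
3. *Under FedAvg at any $\sigma\ge0$, every attacker's view is independent of $s$.*

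*The length $L$ can be taken arbitrarily large, and the data of clients $2,\dots,n$ are jointly independent of $s$.*

*Proof.* See Appendix A.2. ∎

The idea is that a function produced by more Gaussian smoothing is analytic, while a function that ignores client 1 on $U$ but not everywhere cannot be. This makes the observations at different noise levels linearly independent. By duality, a bit can then be encoded so that only one of the chosen levels reveals it.

**Remark 1.** (Combined defenses.) With $r=1$ and $e_1=0$, the optimal errors on one task are:

| | No noise | Noise $\sigma_1$ |
|---|---|---|
| FedAvg | $1$ | $1$ |
| Rule $\Phi$ | $1$ | at most $\epsilon$ |

The failure of combined defenses reported in [5] can therefore be total. With larger $r$, the secret can be exposed and hidden alternately, any number of times, as the noise grows.

**Remark 2.** (Training progress.) The gradients in Theorem 2 do not depend on the model, so slower convergence plays no part. Conversely, Theorem 1 shows that under averaging, noise cannot help the optimal attacker through convergence or in any other way. This does not contradict the experiments in [5], which use a fixed attack and five local steps.

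**Remark 3.** (Reconstructing inputs.) Append $s$ to each input of client 1 as $L$ features that the loss ignores. The other features have norm at most $C$. As $L$ grows, the optimal RMSE for these inputs therefore approaches that for $s$.

**Remark 4.** (DP guarantees.) The example-level DP guarantee remains valid and improves with $\sigma$. It permits this leakage because $s$ influences many examples.

### 4.3 Role of Linearity

Could a smooth rule that never ignores anyone avoid the effect? Consider a passive listener who is not selected in the round, so that the rule acts on the $n$ benign uploads. In this subsection, gradients are not clipped.

**Theorem 3.** *Let $\Phi:\mathbb R^{nd}\to\mathbb R^d$ be deterministic, measurable and translation-equivariant, and suppose that it is not a.e. affine. For every $0\le\sigma<\sigma'$, there are two laws of $G$ that give the same law of $\Phi(G+\sigma N)$ and different laws of $\Phi(G+\sigma'N)$.*

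*Proof.* See Appendix A.3. ∎

Let a secret bit select one of these laws, and draw $G$ afresh in each round. The bit stays perfectly hidden at $\sigma$. At $\sigma'$, it is recovered with probability tending to one.

For an affine rule, the output at $\sigma'$ is distributed as the output at $\sigma$ plus independent noise, so extra noise is safe. The only anonymous, affine, translation-equivariant rules are the mean plus a constant.

## 5 Evaluation of Standard Defenses

### 5.1 Rules Covered by Theorem 2

Krum [3] scores each input by the sum of its squared distances to its $\nu$ nearest other inputs, and returns an input of lowest score. We break ties uniformly at random. The standard choice against $A\ge1$ attackers is $\nu=M-A-2$.

**Proposition 1.** *For every $d\ge1$ and $C>0$, Assumptions 1–2 hold for:*

1. *the coordinate-wise median, and the coordinate-wise trimmed mean that discards at least two values at each end;*
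2. *Krum with $2\le\nu\le M-3$;*
3. *every anonymous $\kappa$-robust rule followed by rounding each coordinate to the nearest multiple of $h$, for any $h>0$.*

*Proof.* See Appendix B.1. ∎

The third case covers all anonymous $\kappa$-robust rules with fixed-point output, at any precision. Rounding alone does not cause the effect, since Theorem 1 applies to rounded FedAvg.

### 5.2 Reconstruction with Fixed Data

Theorem 2 gives no bound on the number of rounds, and its batches are correlated across clients. A weaker separation holds with fixed data and an explicit rate.

**Proposition 2.** *Let $\Phi$ be anonymous, translation-equivariant and $\kappa$-robust, and let the loss be $\langle w,x\rangle$. Suppose that client 1 always trains on one example $x$ with $\|x\|\le C$, and that the other benign gradients are zero. Without noise, every aggregate is zero, whatever the attacker sends. For $\sigma\ge C$, an attacker that behaves as an honest client with zero gradient obtains, after $K$ rounds, an estimate with*
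$$\sqrt{\tfrac1d\,\mathbb E\|\hat x-x\|^2}\le\kappa M\Big(\frac{C^2}{\sigma}+\frac{\sigma}{\sqrt K}\Big).$$

*Proof.* See Appendix B.2. ∎

At $\sigma=CK^{1/4}$, the bound is $2\kappa MCK^{-1/4}$. The same example is perfectly hidden without noise.

## 6 Conclusion

Under averaging, more local noise never helps an optimal maliciously curious client. Under robust aggregation, its error at finitely many noise levels places no constraint on its error at another. A reconstruction audit at one level therefore does not by itself certify a higher level, and separate audits of two defenses do not certify their combination.

Our tasks are constructed, so we make no claim about how often the effect occurs on natural data. We have not verified Assumption 1 for DnC or FreqFed, which are also tested in [5]. It remains open whether Theorem 2 holds with independently sampled client batches, and how many rounds it needs.

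## Appendix A: Proofs

### A.1 Gaussian Smoothing

Write $P_\sigma H(G)=\mathbb E\,H(G+\sigma N)$. For $\sigma>0$, let $\mathcal E_\sigma$ be the space of measurable $H$ on $\mathbb R^{nd}$ for which $P_\sigma|H|$ is finite everywhere. This space is invariant under translations, and $P_\sigma$ commutes with them. We use three standard facts.

**(F1)** The space $\mathcal E_\sigma$ contains $L^2(\mathcal N(G_0,\sigma^2I))$ for every $G_0$. This follows from Cauchy–Schwarz, since the likelihood ratio of a Gaussian shift is square integrable.

**(F2)** If $H\in\mathcal E_\sigma$, then $P_\sigma H$ extends to an entire function, and $P_\sigma H\equiv0$ forces $H=0$ a.e. Indeed, up to a constant factor,
$$P_\sigma H(G)=e^{-\|G\|^2/2\sigma^2}\int H(Y)\,e^{-\|Y\|^2/2\sigma^2}e^{\langle G,Y\rangle/\sigma^2}\,dY.$$
The integral converges absolutely for all real $G$, so it is entire. At imaginary $G$ it is the Fourier transform of an integrable function, which determines that function.

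**(F3)** If $H\in\mathcal E_\sigma$ and $\sigma^2=\rho^2+\tau^2$ with $\rho,\tau>0$, then $H\in\mathcal E_\tau$, $P_\tau H\in\mathcal E_\rho$ and $P_\rho P_\tau H=P_\sigma H$. The first claim holds because a narrower Gaussian density is at most a constant times a wider one with the same center. The others follow from Fubini's theorem.

**Lemma 1.** *Let $\sigma_1,\dots,\sigma_r>0$ be distinct, and let $V$ be a nonempty open set. Suppose that each $H_j\in\mathcal E_{\sigma_j}$ vanishes a.e. on $V$, and that $\sum_jP_{\sigma_j}H_j=0$ on $V$. Then every $H_j$ vanishes a.e. on $\mathbb R^{nd}$.*

*Proof.* By (F2), the sum vanishes everywhere. Relabel so that $\sigma_1$ is smallest, and put $\tau_j^2=\sigma_j^2-\sigma_1^2$. By (F3),
$$P_{\sigma_1}\Big(H_1+\sum_{j\ge2}P_{\tau_j}H_j\Big)\equiv0.$$
By (F2), $H_1$ agrees a.e. with the analytic function $-\sum_{j\ge2}P_{\tau_j}H_j$. That function vanishes a.e. on $V$, and hence everywhere. So $H_1=0$ a.e., and induction on $r$ finishes the proof. ∎

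### A.2 Proof of Theorem 2

Fix $\bar y\in U_1$ and define
$$T(Y)=\begin{cases}(\bar y,y_2,\dots,y_n),&Y\in U,\\ Y,&Y\notin U.\end{cases}$$
By Assumption 1, $\Phi(z,Y)$ and $\Phi(z,T(Y))$ have the same law for all $z$ and $Y$. In particular, $F=F\circ T$. We prove secrecy against an observer of $T(Y)$, which handles all uploads $z$ at once.

**Lemma 2.** *Fix $i\in[r]$ and $\xi\in(0,1]$. There are $\theta\in(0,1]$ and finitely supported laws $\pi_+,\pi_-$ on $U$ with the following properties.*

*(a) They give the same law to $(g_2,\dots,g_n)$. They also give the same law to $\sum_m g_m$.*

*(b) $\int P_{\sigma_i}F\,d(\pi_+-\pi_-)=\theta$.*

*(c) For $j\ne i$, the laws $Q^j_\pm$ of $T(G+\sigma_jN)$ with $G\sim\pi_\pm$ satisfy $\mathrm{KL}(Q^j_+\|Q^j_-)\le2\xi^2\theta^2$.*

*Proof.* Fix $G_0\in U$ and $\rho>0$ such that the ball of radius $3\rho$ about $G_0$ lies in $U$. Let $V$ be the concentric open ball of radius $\rho$. Write $\Delta_aH=H(\cdot+a)-H$. We view vectors in $\mathbb R^{nd}$ as $n$ blocks, one for each client.

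*Step 1: two directions.* We claim that there are $a,b$ of norm less than $\rho$, with $a$ supported on block 1 and the blocks of $b$ summing to zero, such that
$$\Delta_a\Delta_bF\ \text{ is not a.e. zero.} \tag{2}$$

Suppose not. By the symmetry of $F$, we then have $\Delta_a\Delta_bF=0$ a.e. for small $a$ supported on any single block. These translations generate $\mathbb R^{nd}$, so $\Delta_bF$ is a.e. constant. The constant is zero because $F$ is bounded. Thus $F$ is a.e. invariant under each small zero-sum translation, and hence under each zero-sum translation. By Fubini's theorem it is a.e. a function of the sum, contradicting Assumption 2.

*Step 2: duality.* Let $\mathcal M$ be the real linear span of the signed measures
$$\mu_G=\delta_{G+a+b}-\delta_{G+a}-\delta_{G+b}+\delta_G,\qquad G\in V.$$
Every $\mu\in\mathcal M$ is finitely supported in $U$. Its image under $G\mapsto(g_2,\dots,g_n)$ is zero, because this map ignores $a$. Its image under $G\mapsto\sum_mg_m$ is zero, because this map ignores $b$.

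Let $\gamma_j=\mathcal N(G_0,\sigma_j^2I)$, and let $p_j^\mu\in L^2(\gamma_j)$ be the density of $\mu*\mathcal N(0,\sigma_j^2I)$ with respect to $\gamma_j$. Let $W_j\subset L^2(\gamma_j)$ be the closed subspace of functions of $T$. The orthogonal projection $\Pi_j$ onto $W_j$ is conditional expectation given $T$. For $H\in W_j$,
$$\langle\Pi_jp_j^\mu,H\rangle_{\gamma_j}=\int P_{\sigma_j}H\,d\mu. \tag{3}$$

Consider the linear map
$$\Lambda\mu=\Big(\int P_{\sigma_i}F\,d\mu,\ (\Pi_jp_j^\mu)_{j\ne i}\Big)\in\mathbb R\oplus\bigoplus_{j\ne i}W_j.$$
Let $(c,(H_j)_{j\ne i})$ be orthogonal to its range, and put $H_i=cF$. Taking $\mu=\mu_G$ and using (3) gives
$$\sum_{j=1}^rP_{\sigma_j}(\Delta_a\Delta_bH_j)(G)=0\qquad\text{for all }G\in V.$$

By (F1), $\Delta_a\Delta_bH_j\in\mathcal E_{\sigma_j}$. Every $H_j$, including $H_i$, is a.e. a function of $T$. For $Y\in V$ we have $T(Y+a)=T(Y)$ and $T(Y+a+b)=T(Y+b)$. Hence each $\Delta_a\Delta_bH_j$ vanishes a.e. on $V$. Lemma 1 gives $c\,\Delta_a\Delta_bF=0$ a.e., and (2) gives $c=0$.

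So $(1,0)$ is orthogonal to the orthogonal complement of the range of $\Lambda$. It therefore lies in the closure of that range. After rescaling, we obtain $\mu\in\mathcal M$ with
$$\int P_{\sigma_i}F\,d\mu=1,\qquad\|\Pi_jp_j^\mu\|_{L^2(\gamma_j)}\le\xi\quad(j\ne i). \tag{4}$$

*Step 3: the two laws.* The positive and negative parts $\mu_\pm$ of $\mu$ have the same mass $\lambda$. Since $0\le F\le1$, (4) gives $\lambda\ge1$. Set
$$\theta=\frac1{2\lambda},\qquad\pi_\pm=\tfrac12\delta_{G_0}+\theta\mu_\pm.$$
These are probability laws with $\pi_+-\pi_-=\theta\mu$, which proves (a) and (b).

Let $Q_0^j$ be the law of $T$ under $\gamma_j$. With respect to $Q_0^j$, the measure $Q^j_+-Q^j_-$ has density $\theta\,\Pi_jp_j^\mu$, and $Q^j_-$ has density at least $1/2$. For $j\ne i$, (4) therefore gives
$$\mathrm{KL}(Q^j_+\|Q^j_-)\le\chi^2(Q^j_+\|Q^j_-)\le2\theta^2\xi^2.\qquad∎$$

**The task.** For each $i\in[r]$, let $\pi^i_\pm$ and $\theta_i$ be given by Lemma 2, and put
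$$K_i=\Big\lceil\frac1{\xi\theta_i^2}\Big\rceil\le\frac2{\xi\theta_i^2}.$$
Choose sets $J_1,\dots,J_L\subset[r]$ so that, for each $j$, the fraction of indices $l$ with $j\notin J_l$ is within $1/L$ of $e_j^2$. Bit $s_l$ will be readable at the levels in $J_l$.

For each pair $(l,i)$ with $i\in J_l$, reserve $K_i$ rounds. Given $s$, all rounds are independent, and in those reserved for $(l,i)$ we draw $G\sim\pi^i_{s_l}$. The batch of client $m$ consists of copies of $g_m$. Since the loss is $\langle w,x\rangle$ and $\|g_m\|<C$, its clipped gradient is $g_m$ at every model. By Lemma 2(a), the data of clients $2,\dots,n$ are independent of $s$.

**Claims 2 and 3.** The benign uploads do not depend on the model. An observer given $T(Y)$ in every round can therefore simulate any adaptive attack on $\Phi$, by sampling $\Phi(z,T(Y))$ for each requested $z$. At $\sigma=0$ we have $T(Y)=(\bar y,g_2,\dots,g_n)$, and this sequence is independent of $s$. This proves claim 2.

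Under FedAvg, any attack can be simulated from the sums $\sum_my_m$. By Lemma 2(a), their sequence is independent of $s$ at every $\sigma$. This proves claim 3.

**Claim 1, lower bound.** Fix the level $\sigma_j$ and an index $l$ with $j\notin J_l$. Let $\mathcal T$ be the values of $T(Y)$ in the rounds reserved for $l$. All other rounds are independent of $(s_l,\mathcal T)$.

By Lemma 2(c), the KL divergence between the laws of $\mathcal T$ given $s_l=1$ and given $s_l=-1$ is at most $\sum_{i\in J_l}2K_i\xi^2\theta_i^2\le4r\xi$. By Pinsker's inequality, their total variation distance is at most $\sqrt{2r\xi}$. This distance equals $\mathbb E\,|\mathbb E[s_l\mid\mathcal T]|$. By the simulation above, every attack satisfies
$$\mathbb E(\hat s_l-s_l)^2\ge1-\mathbb E\big(\mathbb E[s_l\mid\mathcal T]\big)^2\ge1-\sqrt{2r\xi}.$$

**Claim 1, upper bound.** The attacker always uploads $z^*$. If $j\notin J_l$, it outputs $\hat s_l=0$, with squared error $1$.

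If $j\in J_l$, it counts how often the aggregate lies in $E$ during the rounds reserved for $(l,j)$. Given $s_l$, these indicators are i.i.d. By Lemma 2(b), their two possible means differ by $\theta_j$. By Hoeffding's inequality, thresholding at the midpoint fails with probability at most $e^{-K_j\theta_j^2/2}\le e^{-1/(2\xi)}$.

Averaging both bounds over $l$ gives
$$\big|\mathrm{RMSE}^*(\Phi,\sigma_j)^2-e_j^2\big|\le\frac1L+\sqrt{2r\xi}+4e^{-1/(2\xi)}.$$
For large $L$ and small $\xi$, the right side is at most $\epsilon^2$. Claim 1 follows because $|u-v|^2\le|u^2-v^2|$ for $u,v\ge0$. ∎

### A.3 Proof of Theorem 3

Fix $G_1,G_2\in\mathbb R^{nd}$. Let $\pi_+$ be the law of $G_1$ with the vector $\Phi(G_2+\sigma N')$ added to every block. Define $\pi_-$ by exchanging $G_1$ and $G_2$. By equivariance, the outputs at a noise level $\rho$ are
$$\Phi(G_1+\rho N)+\Phi(G_2+\sigma N')\quad\text{and}\quad\Phi(G_2+\rho N)+\Phi(G_1+\sigma N').$$
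Their laws agree at $\rho=\sigma$. Suppose that they also agree at $\rho=\sigma'$ for all $G_1,G_2$. We show that $\Phi$ is a.e. affine.

Fix $t\in\mathbb R^d$ and put $u=e^{\mathrm i\langle t,\Phi\rangle}$, with $P_0u=u$. Equality of characteristic functions gives
$$P_{\sigma'}u(G_1)\,P_\sigma u(G_2)=P_{\sigma'}u(G_2)\,P_\sigma u(G_1).$$
Some $G_2$ has $P_\sigma u(G_2)\ne0$, by (F2) if $\sigma>0$ and trivially otherwise. Hence $P_{\sigma'}u=cP_\sigma u$ for a constant $c$. With $\tau^2=\sigma'^2-\sigma^2$, (F2) and (F3) give $P_\tau u=cu$ a.e. and $c\ne0$.

The entire function $v=P_\tau u/c$ equals $u$ a.e., so $|v|=1$ on $\mathbb R^{nd}$. The identity $v(Z)\overline{v(\bar Z)}=1$ extends from real to complex $Z$. Thus $v$ has no zeros, and $v=e^q$ for an entire function $q$. Bounding the Gaussian kernel at complex arguments gives
$$|v(Z)|\le|c|^{-1}e^{\|\operatorname{Im}Z\|^2/2\tau^2}.$$

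So $\operatorname{Re}q$ is bounded above by a quadratic. The Borel–Carathéodory inequality, applied on each complex line through the origin, shows that $q$ is a polynomial of degree at most two. On $\mathbb R^{nd}$, the quantity $\|\nabla q\|=\|\nabla v\|$ is bounded, because $v$ is a Gaussian convolution of a bounded function. Hence $q$ is affine. We conclude that $\langle t,\Phi\rangle$ agrees a.e. with a real affine function modulo $2\pi$.

Now let $t$ be $2^{-k}$ times the $l$th basis vector, for $k=0,1,\dots$. We obtain affine functions $A_k$ with $\Phi_l\equiv A_k\pmod{2^{k+1}\pi}$ on a common set of full measure. Each $A_k-A_0$ is continuous and lies in $2\pi\mathbb Z$ a.e., so it is constant. Any two values of $\Phi_l-A_0$ on the common set therefore differ by a multiple of $2^{k+1}\pi$ for every $k$, and so are equal. Thus every coordinate of $\Phi$ is a.e. affine. ∎

## Appendix B: Robust Aggregation Rules

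### B.1 Proof of Proposition 1

Call the $M-2$ uploads $y_2,\dots,y_n$ the *cluster*. Only $y_1$ and $z$ are not in it.

**Assumption 2.** Before any rounding, each rule has a constant $\lambda$ with the following property: if the cluster lies within $\rho$ of a point $c$, then the output lies within $\lambda\rho$ of $c$.

- For Median and Trimmed Mean, each output coordinate lies in the range of the cluster, so $\lambda=\sqrt d$ works.
- For Krum, cluster scores are at most $4\nu\rho^2$, since $\nu\le M-3$. A winner outside the cluster has a cluster point among its $\nu\ge2$ neighbors. So $\lambda=1+2\sqrt\nu$ works.
- For a $\kappa$-robust rule, (1) gives $\lambda=\kappa$.

Put $h=1$ if there is no rounding. Take $\rho<h/(2\lambda)$ and any $z^*$, and let $E$ be the open ball of radius $h/2$ about $0$. Then $F=1$ when the cluster is within $\rho$ of $0$, and $F=0$ when it is within $\rho$ of $(h,0,\dots,0)$. Both statements hold for every $y_1$, and hence for every value of the sum. So $F$ is not a.e. a function of the sum. It is symmetric by anonymity.

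**Assumption 1, Median and Trimmed Mean.** Take $U_1=(2\rho,3\rho)^d$ and $U'=(-\rho,\rho)^{(n-1)d}$, with $3\rho\sqrt d<C$. In each coordinate, $y_1$ exceeds $M-2$ other values. The $M-2$ smallest values therefore do not depend on $y_1\in U_1$, whatever $z$ is. These values determine the output.

**Assumption 1, Krum.** Take $U_1=\{C/2<\|y_1\|<C\}$, and let $U'$ confine each cluster point to the open ball of radius $\rho$ about $0$. Choose $\rho$ so small that $D=C/2-\rho$ is positive and $D^2/2>4\nu\rho^2$.

The cluster scores are at most $4\nu\rho^2$ and do not involve $y_1$. The score of $y_1$ is at least $D^2$. Any $\nu$ neighbors of $z$ that include $y_1$ also include a cluster point $y_m$, and so contribute at least
$$\|z-y_1\|^2+\|z-y_m\|^2\ge D^2/2.$$
Such a score cannot be the lowest. Hence the set of winners excludes client 1 and does not depend on $y_1\in U_1$.

**Assumption 1, rounded rules.** Take $U_1=\{\|y_1\|<C\}$, and confine the cluster to the open ball of radius $\rho<\min\{C,h/(2\kappa)\}$ about $0$. By (1), the rounded output is $0$ for all $y_1$ and $z$. ∎

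### B.2 Proof of Proposition 2

Apply (1) with $\mathcal S=\{2,\dots,n\}$ and $c=0$. At $\sigma=0$ it gives $\Phi=0$. At $\sigma>0$ it gives, for every $x$,
$$\mathbb E\|\Phi\|^2\le\kappa^2\sigma^2d. \tag{5}$$

Let all $M$ clients add noise, and consider the expected output as a function of their $M$ gradients. It is smooth by (F2), since (1) gives linear growth. At the origin, its $M$ partial Jacobians are equal by anonymity, and they sum to $I$ by equivariance. Each is therefore $I/M$.

Write $\phi(x)$ for the expected output when client 1 has gradient $x$ and all others have gradient zero. Let $N_1$ be the first block of $N\in\mathbb R^{Md}$, and put
$$\alpha=\|x\|/\sigma\le1,\qquad W=\langle x,N_1\rangle/\sigma,\qquad R=e^{W-\alpha^2/2}.$$
A Gaussian change of measure gives $\phi(x)=\mathbb E[\Phi(\sigma N)R]$. Differentiating at $0$ in the direction $x$ gives $x/M=\mathbb E[\Phi(\sigma N)W]$. Also,
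$$\mathbb E(R-1-W)^2=e^{\alpha^2}-1-\alpha^2\le\alpha^4.$$
Cauchy–Schwarz and (5) then yield
$$\|\phi(x)-\phi(0)-x/M\|\le\kappa\sigma\sqrt d\,\alpha^2\le\kappa\sqrt d\,C^2/\sigma.$$

The attacker knows $\phi(0)$. It outputs $\hat x=M(\bar\Phi-\phi(0))$, where $\bar\Phi$ is the average of the $K$ aggregates, which are i.i.d. given $x$. The bias has norm at most $\kappa M\sqrt d\,C^2/\sigma$. By (5), the total variance is at most $\kappa^2M^2\sigma^2d/K$. The triangle inequality in $L^2$ and division by $\sqrt d$ give the bound. ∎
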